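# Ariadne: Learning Rare-Event Kinetics Without Waiting

Claude

*Autonomous unpublished manuscript*

## Abstract

Molecular rates are increasingly computed by letting a learned committor steer the simulations that train it. It has remained unclear whether such a loop can be guaranteed to find unseen pathways and leave long-lived intermediates without paying their waiting times. Here we introduce Ariadne, a loop that steers by the disagreement between models, and prove such a guarantee. Suppose that the dynamics has $K$ metastable states and relaxes within them in $T$ steps, that a crude steering protocol reaches a basin, and that some combination of $m$ given features is locally accurate to an inverse-polynomial tolerance. Then Ariadne computes committors and mean first passage times to relative accuracy with $O(mK^2TL^2\log 2K)$ force evaluations. Here $L$ measures the steering effort and the logarithm of the waiting times. The bound has no explicit dependence on dimension. It requires neither reversibility, nor knowledge of the intermediates, nor data covering the transition region. The proof rests on a constructive maximum principle that holds for arbitrary neural networks: when two models disagree, one short controlled trajectory exposes an error in one of them. The linear dependence on $m$ and $T$ is optimal.

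## 1 Introduction

Folding, binding and chemical reactions are slow because molecules linger in metastable states, while the transitions themselves are brief. Rare-event methods seek to compute kinetics at a cost set by the brief motions and not by the long pauses. Their central object is the committor, the probability of reaching the product before the reactant, from which rates and reactive currents follow [2, 3].

Learning the committor requires samples from the transition region, and the best guide to that region is the committor itself. Many methods therefore alternate between sampling and fitting [4–8]. Pharos, the method of He et al. [1], does so with a self-consistency loss that remains valid under any sampling dynamics. Its authors argue that this separates sampling cost from residence times, and their experiments show large gains. Their analysis, however, freezes a sampling law of full support, and they name coverage and exploration as open problems.

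Two obstacles stand in the way of a guarantee. A model that misses a pathway does not steer toward it, so its loss can be small while its rate is wrong. Intermediate states, such as those of Trp-cage [9], also trap trajectories that are steered by the exact committor. Earlier theorems avoid at least one obstacle by assumption. They either start from data covering the whole state space [10], or pay for trajectories as long as the time horizon [11–15].

Here we introduce Ariadne, which overcomes both. It follows the disagreement among the models that still fit the data, and stops when it reaches a state that refutes some of them. To our knowledge, this gives the first guarantee for committor learning with function approximation that needs no coverage and whose total simulated time is polynomial in the logarithm of the waiting times. The same budget serves any number of systems that share the model's coefficients.

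## 2 Results

### Committor control alone does not shorten waiting times

We study the Markov chain $(Z_t)$ that is actually simulated, for example an integrator for underdamped Langevin dynamics. Its state space $\mathcal Z$ is any standard Borel space. The chain is stopped at its first entry time $\tau$ into a set $D$. We write $P$ for the stopped kernel and $\Omega=\mathcal Z\setminus D$. For known functions $g,r\ge0$, the target is

$$v(z)=\mathbb E_z\Big[g(Z_\tau)+\sum_{t<\tau}r(Z_t)\Big].\tag{1}$$

The choice $D=A\cup B$, $g=\mathbf 1_B$, $r=0$ gives the committor $q$. The choice $D=B$, $g=0$, $r=1$ gives the mean first passage time, whose inverse is the rate.

For a model $f$, let $\Delta f=f(Z_1)-f(z)$. Its residual and mean increment at $z\in\Omega$ are

$$R(f)=\mathbb E_z\Delta f+r(z),\qquad V(f)=\mathbb E_z|\Delta f|.\tag{2}$$

The target is self-consistent: $R(v)=0$.

By default, Pharos steers toward $B$ with probability equal to the estimated committor, and toward $A$ otherwise. At the exact committor, the two controls are the Doob transforms by $q$ and $1-q$. The mixture then has density

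$$q(z)\,\frac{q(Z_t)}{q(z)}+(1-q(z))\,\frac{1-q(Z_t)}{1-q(z)}=1$$

with respect to the physical path law, so it is the physical dynamics. Always steering toward $B$ raises the probability of any event by at most a factor $1/q(z)$, which is about two in an intermediate with $q\approx1/2$. Pharos also uses restarts, amplified controls and modified forces. These identities do not apply to them, but they come without a guarantee.

### Three assumptions replace sampling coverage

Fix integers $K,T,m\ge1$ and numbers $\Lambda\ge0$, $M\ge2$ and $\kappa\ge e^{\Lambda/(2T)}$. These constants are known to the algorithm.

**(A1) Few metastable states.** There is a measure $\varphi$ of total mass at most $K$ such that
$$P^T(z,E)\le\tfrac12+\varphi(E)\qquad\text{for all }z\text{ and all measurable }E\subset\Omega.$$

**(A2) Crude steering.** We can simulate a kernel $S$, also stopped on $D$, such that for every $z$,
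$$S^T(z,D)\ge\tfrac12,\qquad \int\Big(\frac{\mathrm dS(z,\cdot)}{\mathrm dP(z,\cdot)}\Big)^2\mathrm dP(z,\cdot)\le e^{\Lambda/T}.$$

**(A3) A locally accurate model exists.** We can evaluate $f_\theta=f_0+\theta\cdot\psi$, where $\psi:\mathcal Z\to\mathbb R^m$, and where $f_0=g$ and $\psi=0$ on $D$. For some unknown $\theta^*$, the model $f=f_{\theta^*}$ satisfies

$$|R(f)|\le\delta\,V(f),\qquad \mathbb E_z|\Delta f|^2\le\kappa^2V(f)^2\qquad\text{on }\Omega.\tag{3}$$

The quantities $|f_0|$, $|\psi|$, $|\theta^*|$ and $v$ are at most $M$, which may be exponentially large.

Assumption (A1) is a form of Doeblin's condition [17]. It holds if, from every start, the law at time $T$ is within total variation $1/2$ of a mixture of $K$ fixed distributions; take $\varphi$ to be their sum. It also follows from having few slow modes (Proposition S7). The algorithm does not know $\varphi$.

Assumption (A2) describes ordinary steered dynamics. Shifting the Gaussian noise of an integrator by $u\sqrt{\Delta t}$ gives $\Lambda=T\Delta t\sup|u|^2$. The protocol may follow an unphysical route. For the committor, it is enough to drag the system back to the reactant.

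Assumption (A3) is local. Its first inequality holds if the model reproduces the increments of $v$ to relative accuracy $\delta$, meaning $V(f-v)\le\delta V(f)$. The second excludes increments dominated by very rare jumps. It holds for every function, with $\kappa^2=1/p_{\min}$, when all nonzero transition probabilities are at least $p_{\min}$. The features may be a Galerkin basis [9], the last layer of a network with linear readout, or $m$ separate networks of which one is accurate.

### Ariadne computes committors and rates at polynomial cost

The unit of cost is a *batch*: $n$ one-step successors of a single state, called its children. For Euler–Maruyama and leapfrog-type Langevin integrators, the children share the force at their parent, so a batch costs one force evaluation. For an accuracy $\epsilon\in(0,1)$ and a failure probability $\rho\in(0,1)$, put

$$L=\Lambda\log(2K)+\log\frac{2mKTM}{\epsilon\rho}.$$

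**Theorem 1.** *There are universal constants $c,C>0$ with the following property. Consider any family of systems that satisfy (A1)–(A3) with the same constants and the same $\theta^*$, where*

$$\delta\le\frac{c\,\epsilon}{mK^4T^{1/2}L^{3/2}}.\tag{4}$$

*Give Ariadne any sequence of queries, possibly infinite and adaptively chosen, each consisting of a system and a state $z$. With probability at least $1-\rho$, every answer $\widehat v(z)$ satisfies*

$$|\widehat v(z)-v(z)|\le\epsilon\max\{v(z),1/M\},\tag{5}$$

*and the total number of batches over all queries is at most*

$$C\,mK^2TL^2\log(2K).\tag{6}$$

*The batch size, and the arithmetic per batch and per query, are polynomial in $m,K,T,L,\kappa,1/\epsilon$ and $1/\rho$. Every simulation starts from a queried state.*

Three consequences follow. First, committors as small as $1/M$ and passage times as long as $M$ are obtained to relative accuracy, at a cost polynomial in $\log M$. If $m,K,T,\Lambda,\kappa$ and $\log M$ grow polynomially with the inverse temperature, so does the cost, although waiting times grow exponentially.

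Second, the tolerance (4) is only polynomially small. Bounding the error by the largest residual times the expected path length would demand an exponentially small residual.

Third, the theorem gives a guarantee for the transfer between systems explored in [1]. The features may depend on the system, for instance through ion charges and radii. A new system is either answered with no simulation or triggers refinement, and all refinements together stay within (6).

### A short trajectory settles any disagreement between two models

The main step needs no linear structure. Write $\widehat R$ and $\widehat V$ for the quantities (2) averaged over a batch. We say that $f$ *passes* a batch if

$$|\widehat R(f)|\le4\delta_0\,\widehat V(f),\tag{7}$$

where $\delta_0$, defined in Methods, is at least the right side of (4).

**Theorem 2.** *Assume (A1) and (A2), and set $m=1$ in all parameters. Let $f$ and $f'$ be any measurable functions that are bounded by $M$ and equal $g$ on $D$. Suppose that*
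$$|f'(z)-f(z)|\ge\epsilon\max\{|f(z)|,1/M\}.$$
*With probability at least $1/2$, one controlled trajectory from $z$, of at most $CK^2TL\log(2K)$ batches, finds a batch that $f$ or $f'$ fails. A model satisfying (3) with $\delta\le\delta_0$ passes all of these batches with probability at least $1-\rho$.*

The idea is as follows. Where both models are self-consistent, their difference $d$ evolves as a martingale, and it vanishes on $D$. Suppose $d(z)>0$. We condition $d$ to stay above its current value, which is a Doob transform by the known function $(d-d(z))_+$. The subtraction is essential. Inside an intermediate, $d$ is constant up to exponentially small terms, and these terms point to the exit.

The conditioning costs only a logarithmic amount of relative entropy, so it cannot prevent relaxation for long. The trajectory therefore settles in another metastable state, where $d$ is larger. This can happen only $O(K)$ times, so self-consistency must fail somewhere along the way. Steering is used only to start each climb where $d$ is flat.

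### The main factors in the cost are necessary

For lower bounds, we allow an algorithm to make a *call* at the queried state or at any state already generated. A call reveals the whole of $P(z,\cdot)$ and $S(z,\cdot)$, so it is stronger than a batch. Calls are the only access to these kernels.

**Theorem 3.** *Let $\epsilon<1/2$ and let $k,\ell\ge1$ be integers. Suppose an algorithm answers one committor query as in (5) with probability at least $3/4$. Even when $\delta=0$, its worst-case number of calls is at least:*

*(a) $m\ell T/2$, when $m=2^k$, $T\ge2$, $K=1$, $\Lambda=0$, $\kappa^2=2T$ and $M=4^{k+\ell+1}$;*

*(b) $K$, when $K\ge2$, $m=T=1$, $M=12$ and $\kappa^2=e^\Lambda=4K$;*

*(c) $2^{\ell-1}$, when $S$ is withheld, $m=K=1$, $M=4$, $\kappa^2=8$ and $T,\Lambda=O(\ell)$.*

For $\ell\ge k$, part (a) is of order $mT\log M$. Thus (6) is optimal in $m$ and $T$ up to logarithms. Part (b) rules out a logarithmic dependence on $K$, and part (c) shows that access to steering cannot be dropped.

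## 3 Discussion

A loop of sampling and learning can compute rare-event kinetics without paying for residence times and without being told where the pathways are. The proof uses the freedom emphasized in [1]: a self-consistency residual is informative wherever it is measured, so trajectories need no reweighting. It also suggests how to use that freedom. The control should come from the disagreement between models, measured relative to its current value.

The results have limits. They concern a new algorithm and do not prove convergence of Pharos itself. The constants are large, arithmetic is treated as exact, and we report no experiments. The assumptions are uniform over states, so for underdamped dynamics they are meant for a bounded phase space, such as a periodic box with capped velocities. Assumption (A3) asks the features to resolve the small variations of $v$ inside intermediates, and it can fail when relevant solvent coordinates are omitted.

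Theorem 2 applies to arbitrary networks, whereas Theorem 1 counts linear features. Some such restriction is unavoidable. The candidate committors in Theorem 3(a) are described by only $k+1$ bits, yet order $2^k$ calls are required. It remains open which nonlinear architectures can be learned through few comparisons.

## 4 Methods

### Searching for a failure of self-consistency

**Parameters.** Set $\epsilon_0=\epsilon/3$ and $M_1=4M^2/\epsilon_0$. Define in order

$$N=128K,\qquad j=\lceil\log_2(128N)\rceil,\qquad \eta=\frac{e^{-j\Lambda}}{2^{12}N^2M_1},\qquad J=\Big\lceil\log_2\frac{8M_1}{\eta}\Big\rceil,$$

$$I=64NJ,\qquad H=(I+1)jT,\qquad \gamma=\frac1{2N^3\sqrt{m+1}},\qquad \alpha=\frac{\gamma}{4\sqrt{JH}}.$$

A search has at most $N$ stages of at most $H$ steps each.

**Batches.** A *plain* batch at $z$ consists of $n$ independent draws from $P(z,\cdot)$. In a *steered* batch, the first child is drawn from $S(z,\cdot)$ instead. We write $\widehat P$ for the average over the children. Thus $\widehat R(f)=\widehat P\Delta f+r(z)$ and $\widehat V(F)=\widehat P|\Delta F|$, with the Euclidean norm when $F$ is vector valued.

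**Input and output.** The search receives a model $f$, a disagreement function $d:\mathcal Z\to\mathbb R^m$ and a state $z_0$. Put $\Psi=(\epsilon_0f,d)$, with values in $\mathbb R^{1+m}$. The input is *admissible* if $f=g$ and $d=0$ on $D$, $|\Psi|\le M_1$ everywhere, and

$$|d(z_0)|\ge\epsilon_0\max\{|f(z_0)|,1/M\}.\tag{8}$$

For a batch, let $\mathbf R=(\epsilon_0\widehat R(f),\widehat P\Delta d)$. The batch is a *witness* if

$$|\mathbf R|>\alpha\big(\widehat V(\Psi)+\eta/H\big).\tag{9}$$

The search stops and returns the first witness it draws.

**Score.** Draw $\xi$ uniformly from the unit ball of $\mathbb R^{1+m}$, once per search, and set

$$w=\Big(-\frac12,\ \frac{d(z_0)}{|d(z_0)|}\Big)+\frac{\xi}{10}.$$

Define the Huber functions and their average over dyadic scales by

$$\omega_s(y)=\max_{|p|\le1}\Big(p\cdot y-\frac s2|p|^2\Big),\qquad \phi=\frac1J\sum_{i=1}^J\omega_{2^i\eta}.$$

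Stage $k=0,\dots,N-1$ starts at a state $z_k$, with its clock $t$ set to zero. With $a_k=\Psi(z_k)$ and $y=\Psi(z)-a_k$, its score is

$$X_t(z)=w\cdot y+\gamma\phi(y)+\gamma\frac tH\big(|y|+\eta\big).\tag{10}$$

The two small convex terms absorb residuals that lie below the threshold (9).

**One stage.**

1. *Probe.* At time $t$, draw a steered batch. If some child has $X_{t+1}\ge2\eta$, move to it and begin the climb. Otherwise move to the first child and repeat. Abort the search if the probe enters $D$ or uses $jT$ steps without starting a climb.
2. *Climb.* Draw $i$ uniformly from $\{1,\dots,I\}$. For $ijT$ further steps, draw a plain batch and move to a child chosen with probability proportional to $(X_{t+1}-\eta)_+$. Call the final state $z_{k+1}$.
3. *Check.* The stage is *completed* if $w\cdot(a_{k+1}-a_k)>4\gamma|a_{k+1}-a_k|$. Otherwise abort the search.

The search fails if it aborts or completes all $N$ stages.

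### Learning from witnesses

**Parameters.** Set

$$G=\frac{32M^4H^2}{\alpha^2\eta^2},\qquad U=\lceil2m\log_2G\rceil,\qquad \delta_0=\frac{\epsilon\alpha}{72\sqrt U},$$

$$N_s=\lceil4U+8\log(2/\rho)\rceil,\qquad n=\Big\lceil\frac{24\kappa^2N_sNH}{\delta_0^2\rho}\Big\rceil.$$

Substitution gives $J=O(L)$, $H=O(KTL\log2K)$, $\log G=O(L)$ and $U,N_s=O(mL)$. Hence $N_sNH$ is at most (6), and $\delta_0$ is at least the right side of (4), for suitable $C$ and $c$.

**The Ariadne objective.** The learner keeps a quadratic loss, initially $\mathcal J(\theta)=|\theta|^2/(2M^2)$. Write it as

$$\mathcal J(\theta)=\mathcal J(\widehat\theta)+(\theta-\widehat\theta)^\top\Sigma(\theta-\widehat\theta),\qquad\Sigma=\Gamma\Gamma^\top,$$

where $\Gamma$ is the Cholesky factor. The current model is $f=f_{\widehat\theta}$, and the current disagreement function is $d=\Gamma^{-1}\psi$.

**Answering a query.** While (8) holds at the queried state, run a search from that state. Whenever a search returns a witness, add its normalized squared residual to the loss,

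$$\mathcal J(\theta)\leftarrow\mathcal J(\theta)+\frac{\widehat R(f_\theta)^2}{|\widehat P\Delta d|^2},\tag{11}$$

and recompute $f$ and $d$. Once (8) fails, answer with the value of $f$. The loss is kept for all later queries.

---

# Supplementary Information

## S1 Ariadne method

Section S1.1 reviews earlier guarantees and credits the tools used here. Section S1.2 analyzes the search, and Section S1.3 proves Theorems 1 and 2.

### S1.1 Previous guarantees

**(i) Self-consistency losses** [1, 7]. The committor is the only stationary point in function space, under nondegeneracy and full-support conditions. These results do not bound the cost of sampling.

**(ii) Temporal difference learning** [10]. Cheng and Weare bound the relative asymptotic variance by a polynomial in the number of states, even when waiting times are exponential. Their setting is tabular, and short trajectories must be started from every state.

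**(iii) Adaptive importance sampling** [11, 12]. Alternating a fitted model with its Doob transform converges exponentially. The model must be exact, design points that identify it must be given, and trajectories run until absorption. The required number of replicates is only shown to be finite. Difficulties that attractors cause for importance sampling are studied in [16].

**(iv) Planning with linear value functions** [13, 14]. These algorithms explore without coverage, and [13] does so by searching for failures of self-consistency. Their cost is polynomial in the horizon, which here is a waiting time. The logarithmic horizon dependence in [15] counts whole episodes, not steps.

Several ingredients below are classical. Sampling where models disagree is the principle of query by committee [18], and answering only when certain follows [19]. The determinant count is standard in linear bandits [20]. Selecting among children by weight goes back to [21]. The convex perturbation in (10) is in the spirit of smooth variational principles [22]. Proposition S6 is related to entrywise perturbation bounds for finite chains [23]. The new step is the search of Proposition S4.

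### S1.2 Theoretical guarantee for the search

Throughout this subsection, (A1) and (A2) hold and the input is admissible. The batch size is arbitrary. We also allow $n=\infty$, which means $\widehat P=P(z,\cdot)$. In that case the first child is a separate draw, from $S(z,\cdot)$ in a steered batch and from $P(z,\cdot)$ in a plain one, and "some child" refers to a set of positive $\widehat P$-measure.

Let $\mathbf e$ be the first basis vector of $\mathbb R^{1+m}$. By (8), $|a_0|\le\sqrt2\,|d(z_0)|$ and $|a_0|\ge1/M_1$. Therefore

$$|w|\le\tfrac54,\qquad w\cdot\mathbf e\le-\tfrac25,\qquad w\cdot a_0\ge\tfrac12|d(z_0)|-\tfrac1{10}|a_0|\ge\tfrac14|a_0|.$$

By the check that ends each stage and the triangle inequality, every stage that is run satisfies

$$w\cdot a_k\ge4\gamma|a_k|,\qquad w\cdot a_k\ge\frac1{4M_1}.\tag{S1}$$

**Lemma S1 (The score is a submartingale until a witness appears).** *In every stage, for $0\le t\le H$:*

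*(a) $X_t(z)\le w\cdot y+2\gamma|y|+\eta\le3M_1$, where $y=\Psi(z)-a_k$.*

*(b) $X_t\le\eta-1/(8M_1)$ on $D$.*

*(c) If $t<H$ and a batch at $z$ is not a witness, then $\widehat PX_{t+1}\ge X_t(z)$.*

*Proof.* Each $\omega_s$ is convex, differentiable and 1-Lipschitz, and satisfies $0\le\omega_s(y)\le|y|$. The same holds for $\phi$. Since $|y|\le2M_1$, this gives (a).

On $D$ we have $\Psi=b\,\mathbf e$ with $b=\epsilon_0g\ge0$. By (a) and (S1),

$$X_t\le b\,(w\cdot\mathbf e+2\gamma)-w\cdot a_k+2\gamma|a_k|+\eta\le\eta-\tfrac12\,w\cdot a_k,$$

which gives (b).

For (c), choose one of the scales $s=2^i\eta$, $1\le i\le J$, with

$$2(|y|+\eta)\le s\le4(|y|+\eta).$$

This is possible because $2^J\eta\ge8M_1$. At this scale, $\omega_s(y)=|y|^2/(2s)$ and $\nabla\omega_s(y)=y/s$. Let $\lambda=\frac12\sqrt{J/H}\le\frac12$. For $x\ne0$, the vector $y/s+\lambda x/|x|$ has norm at most one. Inserting it into the maximum that defines $\omega_s(y+x)$ gives

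$$\omega_s(y+x)\ge\omega_s(y)+\nabla\omega_s(y)\cdot x+\lambda|x|-\tfrac12s\lambda^2,$$

and this also holds at $x=0$. Using convexity at the other scales, we obtain

$$\phi(y+x)\ge\phi(y)+\nabla\phi(y)\cdot x+\frac{|x|}{2\sqrt{JH}}-\frac{|y|+\eta}{2H}.$$

Put $p=w+\gamma\nabla\phi(y)+\gamma\frac{t+1}H\frac y{|y|}$, with $y/|y|=0$ when $y=0$. Then $|p|\le2$ and $p\cdot\mathbf e\le0$. Advancing the clock in (10) adds $\gamma(|y|+\eta)/H$. Since $\alpha\le\gamma/4$, every child $z'$, with $x=\Psi(z')-\Psi(z)$, satisfies

$$X_{t+1}(z')\ge X_t(z)+p\cdot x+2\alpha\big(|x|+\eta/H\big).\tag{S2}$$

Finally, $\widehat P\Delta\Psi=\mathbf R-\epsilon_0r(z)\mathbf e$ and $r\ge0$. As the batch is not a witness,

$$p\cdot\widehat P\Delta\Psi\ge-2|\mathbf R|\ge-2\alpha\big(\widehat V(\Psi)+\eta/H\big).$$

Averaging (S2) over the children proves (c). ∎

In particular, the climb is well defined. It starts with $X_t\ge2\eta$, part (c) keeps the total weight of the children positive, and part (b) keeps it out of $D$.

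Let $\mathcal F_k$ denote the information available at the start of stage $k$, including $w$.

**Lemma S2 (The probe rarely aborts).** *Given $\mathcal F_k$, the probe of stage $k$ aborts with probability at most $1/(8N)$.*

*Proof.* Let $\mathbb S$ be the law of the process that draws steered batches and follows the first child until time $\tau\wedge jT$, ignoring all other stopping rules. Let $\mathbb P$ be the same law with plain batches. By (A2),

$$\mathbb S(\tau>jT)\le2^{-j},\qquad \mathbb E_{\mathbb P}\big[(\mathrm d\mathbb S/\mathrm d\mathbb P)^2\big]\le e^{j\Lambda}.$$

Call step $t$ *quiet* if its batch is not a witness and no child has $X_{t+1}\ge2\eta$. The probe can abort only if $\tau>jT$, or on the event $\mathcal E$ that $\tau\le jT$ and all steps before $\tau$ are quiet.

Consider the nonnegative process

$$Y_t=\big(2\eta-X_t(Z_t)\big)\,\mathbf 1\{\text{steps }0,\dots,t-1\text{ are quiet}\},$$

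stopped at $\tau\wedge jT$. Under $\mathbb P$ the children are exchangeable, and quietness is symmetric in them. When computing the conditional expectation of $Y_{t+1}$, we may therefore replace the first child by the batch average. Lemma S1(c) then shows that $Y$ is a supermartingale.

We have $Y_0=2\eta$. On $\mathcal E$, Lemma S1(b) gives $Y_\tau\ge1/(8M_1)$. Hence $\mathbb P(\mathcal E)\le16M_1\eta$, and Cauchy–Schwarz gives

$$\mathbb S(\mathcal E)\le\big(16M_1\eta\,e^{j\Lambda}\big)^{1/2}=\frac1{16N}.$$

Adding $2^{-j}\le1/(128N)$ finishes the proof. ∎

**Lemma S3 (The climb cannot prevent relaxation).** *There is a measure $\mu$ on $\Omega$, of mass at most $4K$ and independent of $w$ and of the history, such that for all measurable $E\subset\Omega$,*

$$\Pr\big(\text{the climb of stage }k\text{ finishes with }z_{k+1}\in E\ \big|\ \mathcal F_k\big)\le\mu(E)+\frac1{32N}.\tag{S3}$$

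*Proof.* Let $Q$ be the restriction of $P^T$ to $\Omega$. Integrating (A1) over level sets gives $\|Qu\|_\infty\le\frac12\|u\|_\infty+\varphi(u)$ for bounded $u\ge0$. Iterating $j$ times,

$$P^{jT}(z,E)\le2^{-j}+\tfrac12\mu(E),\qquad \mu=2\sum_{i=0}^{j-1}2^{-i}\,\varphi Q^{\,j-1-i}.\tag{S4}$$

The mass of $\mu$ is at most $4K$.

Condition on everything up to the start of the climb. Let $\mathbb Q$ be the law of the climb run for all $I$ blocks of $jT$ steps, with children chosen uniformly from the first witness onward. Let $\mathbb P$ be the law under which children are always chosen uniformly. Under $\mathbb P$, the states form a chain with kernel $P$.

Put $h_t=(X_t-\eta)_+$. By Lemma S1(c), each step before the first witness contributes to $\mathrm d\mathbb Q/\mathrm d\mathbb P$ the factor

$$\frac{h_{t+1}(Z_{t+1})}{\widehat Ph_{t+1}}\le\frac{h_{t+1}(Z_{t+1})}{h_t(Z_t)}.$$

Every other step contributes one. The product telescopes, the initial value of $h$ is at least $\eta$, and $h\le3M_1$. Therefore

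$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le\log(3M_1/\eta)\le J.$$

Let $W_0,\dots,W_I$ be the states at the block boundaries. Let $\mathcal K_i$ be the relative entropy of the conditional $\mathbb Q$-law of $W_i$, given $W_0,\dots,W_{i-1}$, with respect to $P^{jT}(W_{i-1},\cdot)$. Data processing and the chain rule give $\sum_i\mathbb E_{\mathbb Q}\mathcal K_i\le J$.

For probability measures $\nu$ and $\nu'$, the Donsker–Varadhan inequality applied to $\mathbf 1_E$ gives

$$\nu(E)\le\mathrm{KL}(\nu\|\nu')+\log\big(1+(e-1)\nu'(E)\big)\le\mathrm{KL}(\nu\|\nu')+2\nu'(E).$$

Apply this to each block and use (S4):

$$\frac1I\sum_{i=1}^I\mathbb Q(W_i\in E)\le\frac JI+2^{1-j}+\mu(E)\le\frac1{32N}+\mu(E).$$

The climb uses a uniformly random number of blocks, so (S3) follows. ∎

Integrating over level sets extends (S3) from indicators to all functions with values in $[0,1]$.

**Proposition S4 (Constructive maximum principle).** *For every admissible input, the search draws at most $NH$ batches and returns a witness with probability at least $1/2$.*

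*Proof.* We bound the three ways in which the search can fail.

*A probe aborts.* By Lemma S2, this has probability at most $1/8$ over all stages.

*A check fails.* At the end of a climb, the score exceeds $\eta$. Lemma S1(a) then gives $w\cdot y>-2\gamma|y|$ for $y=a_{k+1}-a_k$. In particular $y\ne0$. If the check fails, the pair $(z_k,z_{k+1})$ therefore belongs to

$$\mathcal A_w=\big\{(z,z'):\ y=\Psi(z')-\Psi(z)\text{ satisfies }y\ne0\text{ and }|w\cdot y|\le4\gamma|y|\big\}.$$

Every one-dimensional marginal of $\xi$ has density at most $\sqrt{m+1}$. So a fixed pair belongs to $\mathcal A_w$ with probability at most $80\gamma\sqrt{m+1}=40/N^3$.

For $k\ge1$, apply (S3) at stage $k$ to the section of $\mathcal A_w$ at $z_k$. Then apply it at stage $k-1$ to the function $z\mapsto\min\{1,\mu\{z':(z,z')\in\mathcal A_w\}\}$. Since $\mu$ does not depend on $w$, the check of stage $k$ fails with probability at most

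$$\mathbb E\,(\mu\otimes\mu)(\mathcal A_w)+\frac2{32N}\le\frac{16K^2\cdot40}{N^3}+\frac1{16N}\le\frac1{8N}.$$

For $k=0$ the state $z_0$ is fixed, and one application of (S3) gives the same bound. The total over all stages is at most $1/8$.

*All $N$ stages are completed.* Fix $w$. Define

$$F(x)=\mu\{z:w\cdot\Psi(z)\le x\}\in[0,4K],\qquad x_k=w\cdot a_k.$$

A completed stage has $x_{k+1}>x_k$. Call it *slow* if $F(x_{k+1})\le F(x_k)+1/16$. In that case $z_{k+1}$ belongs to

$$\big\{z:\ w\cdot\Psi(z)>x_k,\ F(w\cdot\Psi(z))\le F(x_k)+\tfrac1{16}\big\}.$$

This set is an increasing union of sets $\{x_k<w\cdot\Psi\le x\}$, each of $\mu$-measure $F(x)-F(x_k)\le1/16$. By (S3), each stage is slow with probability at most $1/8$.

At most $64K=N/2$ completed stages are not slow. Completing all $N$ stages therefore requires at least $N/2$ slow ones. By Markov's inequality, this has probability at most $1/4$.

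The three bounds sum to $1/2$. ∎

### S1.3 Theoretical guarantee for the learner

**Lemma S5 (Accurate models pass).** *Let $f$ satisfy (3) with $\delta\le\delta_0$. At any state of $\Omega$, it fails a plain or steered batch with probability at most $12\kappa^2/(n\delta_0^2)\le\rho/(2N_sNH)$.*

*Proof.* Let $V=V(f)$ at that state. If $V=0$, then $r=0$ there and $\Delta f=0$ almost surely under both $P$ and $S$, so $f$ passes.

Suppose $V>0$ and consider a plain batch. By Chebyshev's inequality, each of $\widehat R(f)$ and $\widehat V(f)$ is within $\delta_0V/2$ of its mean, except with probability $4\kappa^2/(n\delta_0^2)$.

A steered batch is obtained by replacing the first child. By Cauchy–Schwarz, the new child has $\mathbb E|\Delta f|\le e^{\Lambda/(2T)}\kappa V\le\kappa^2V$. The absolute increments of the old and new child thus have a sum of mean at most $2\kappa^2V$. By Markov's inequality, the replacement changes both averages by at most $\delta_0V/2$, except with probability $4\kappa^2/(n\delta_0)$.

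Outside these three events, $|\widehat R(f)|\le2\delta_0V$ and $\widehat V(f)\ge V/2$, which gives (7). ∎

Write $f^*=f_{\theta^*}$. Assumption (A3) does not state that $f^*$ is close to $v$. This follows from the search.

**Proposition S6 (Local accuracy implies global accuracy).** *Under (A1)–(A3) with $\delta\le\delta_0$,*

$$|f^*-v|\le\epsilon_0\max\{v,1/M\}\qquad\text{everywhere}.$$

*Proof.* Suppose the inequality fails at $z_0$. Then $f=v$ and $d=(f^*-v,0,\dots,0)$ form an admissible input. Run the search with $n=\infty$.

Since $R(v)=0$, every batch has $|\mathbf R|=|R(f^*)|$. Also $|\Delta f^*|\le(2/\epsilon_0)|\Delta\Psi|$. Hence

$$|\mathbf R|\le\delta_0V(f^*)\le\frac{2\delta_0}{\epsilon_0}V(\Psi)\le\alpha V(\Psi).$$

No batch is a witness, which contradicts Proposition S4. ∎

**Proof of Theorem 1.** By (4), we have $\delta\le\delta_0$. Steps 1 and 2 apply for as long as $f^*$ has passed every batch drawn.

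*Step 1: the loss at $\theta^*$ stays below one.* Initially $\mathcal J(\theta^*)\le1/2$. Suppose that $\mathcal J(\theta^*)\le1$ at the start of a search. Since $\mathcal J\ge0$,

$$f^*=f+\zeta\cdot d,\qquad \zeta=\Gamma^\top(\theta^*-\widehat\theta),\qquad|\zeta|\le1.\tag{S5}$$

Moreover $\mathcal J(\widehat\theta)\le1$ gives $|\widehat\theta|\le\sqrt2M$, and $\Sigma\succeq\mathrm{Id}/(2M^2)$ gives $|d|\le\sqrt2M^2$. Thus $|\Psi|\le M_1$, and the input is admissible.

Suppose the search returns a witness, and put $x=\widehat P\Delta d$. By (S5), $|\Delta f^*|\le(2/\epsilon_0)|\Delta\Psi|$. Combining this with (7) and (9) gives

$$|\widehat R(f^*)|\le\frac{8\delta_0}{\epsilon_0}\widehat V(\Psi)\le\frac{|\mathbf R|}{3\sqrt U}.\tag{S6}$$

Since $\widehat R(f)=\widehat R(f^*)-\zeta\cdot x$ and $\epsilon_0\le1/3$,

$$|\mathbf R|\le\tfrac13\big(\tfrac13|\mathbf R|+|x|\big)+|x|.$$

It follows that $|\mathbf R|\le2|x|$. With (9), this gives

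$$|x|\ge\frac{\alpha\eta}{2H}>0.\tag{S7}$$

By (S6), the term added in (11) is at most $4/(9U)$ at $\theta^*$. By induction, $\mathcal J(\theta^*)\le1$ throughout the first $U$ updates.

*Step 2: there are fewer than $U$ updates.* An update replaces $\Sigma$ by

$$\Gamma\Big(\mathrm{Id}+\frac{xx^\top}{|x|^2}\Big)\Gamma^\top,$$

so it doubles the determinant. We have $|\Gamma x|=|\widehat P\Delta\psi|\le2M$. By (S7), the trace of $2M^2\Sigma$ therefore increases by at most $G$. This matrix starts as the identity. After $k\le U$ updates, the inequality of arithmetic and geometric means gives

$$2^{k/m}\le1+\frac kmG.$$

The function $u\mapsto(2^u-1)/u$ is increasing, and it exceeds $G$ at $u=2\log_2G$ because $G\ge8$. Hence $k<2m\log_2G\le U$, and the $U$-th update never occurs.

*Step 3: there are fewer than $N_s$ searches.* By Lemma S5, $f^*$ passes the first $N_sNH$ batches, except with probability $\rho/2$.

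Let $\beta_i=1$ if the $i$-th search returns a witness, is never started, or starts after $f^*$ has failed a batch. Otherwise let $\beta_i=0$. By Step 1 and Proposition S4, $\beta_i=1$ has conditional probability at least $1/2$ given the past. The Azuma–Hoeffding inequality gives

$$\sum_{i\le N_s}\beta_i>N_s/4\ge U,$$

except with probability $e^{-N_s/8}\le\rho/2$.

Outside these two exceptional events, starting $N_s$ searches would produce at least $U$ updates, contradicting Step 2. So fewer than $N_s$ searches are ever started. Every query is answered, at most $N_sNH$ batches are drawn, and (S5) holds at all times. This proves (6).

*Step 4: the answers are accurate.* Let $\bar v=\max\{v(z),1/M\}$. When $f(z)$ is returned, condition (8) fails at $z$. By (S5) and Proposition S6,

$$|f(z)-v(z)|\le|d(z)|+\epsilon_0\bar v\le\epsilon_0\big(\bar v+|f(z)-v(z)|\big)+\epsilon_0\bar v.$$

Thus $|f(z)-v(z)|\le2\epsilon_0\bar v/(1-\epsilon_0)\le\epsilon\bar v$, which is (5).

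Each search stays within one system, and Steps 1 and 2 use only the shared $\theta^*$. The argument therefore covers any family of systems. A batch requires $O(nm^2+nJ)$ arithmetic operations, an update $O(m^3)$, and a test of (8) $O(m^2)$. ∎

**Proof of Theorem 2.** The input $f$, $d=f'-f$, $z_0=z$ is admissible. By Proposition S4, the search returns a witness with probability at least $1/2$, using at most $NH=O(K^2TL\log2K)$ batches. If both models passed that batch, then

$$|\mathbf R|\le2|\widehat R(f)|+|\widehat R(f')|\le4\delta_0\big(2\widehat V(f)+\widehat V(f')\big)\le\frac{16\delta_0}{\epsilon_0}\widehat V(\Psi)\le\alpha\widehat V(\Psi),$$

contradicting (9). The last assertion follows from Lemma S5 and a union bound. ∎

## S2 Lower bounds

**Proof of Theorem 3.** In each construction, $A$ and $B$ are single states and $f_0=\mathbf 1_B$. One hidden state carries a parameter $p$, drawn uniformly from $\{1/4,3/4\}$. The queried committor is proportional to $p$ and at least $1/M$. Since $\epsilon<1/2$, no answer is correct for both values of $p$.

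An algorithm that succeeds with probability $3/4$ must therefore make a call at the hidden state with probability at least $1/2$. In each case, the second inequality in (3) holds because all nonzero transition probabilities are at least $\kappa^{-2}$.

(a) Take a binary tree of depth $k$. Each of its $m$ leaves is the first state of a corridor of $\ell T$ states. From every state except the corridor ends, the chain falls into $A$ with probability $1/T$ and otherwise advances, choosing uniformly at a branching.

Every corridor end leads to $A$, except the end of a uniformly chosen corridor $i^*$. That one leads to $B$ with probability $p$ and to $A$ otherwise. The chain survives $T$ steps with probability at most $(1-1/T)^T\le1/2$, so (A1) and (A2) hold with $\varphi=0$ and $S=P$.

Let $\psi_i(z)$ be the probability of reaching the end of corridor $i$. These features do not depend on $i^*$ or $p$, and $q=f_0+p\,\psi_{i^*}$. At the root, which is the queried state,

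$$q=p\,2^{-k}(1-1/T)^{k+\ell T-1}\ge4^{-k-\ell-1}.$$

Inspecting a corridor end requires calls at all $\ell T$ states of its corridor. With fewer than $m\ell T/2$ calls, the hidden end is found with probability less than $1/2$.

(b) Take one corridor of $K$ states, and query its first state. At each step the chain falls into $A$ with probability $1/K$ and otherwise advances. The last state instead leads to $B$ with probability $p$ and to $A$ otherwise.

Let $\varphi$ be the counting measure on the corridor, let $S$ jump to $A$, and let $\psi$ be the probability of reaching the last state. The assumptions hold, and the queried committor is $p(1-1/K)^{K-1}\ge1/12$. Reaching and inspecting the last state takes $K$ calls.

(c) Take a binary tree of depth $\ell$, and query its root. From an internal vertex, the chain returns to the root with probability $1/2$ and otherwise moves to a uniformly chosen child. Every leaf returns to the root, except one uniformly chosen leaf. That leaf moves to the root, $B$ and $A$ with probabilities $1/2$, $p/2$ and $(1-p)/2$.

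Then $q=p$ throughout $\Omega$, so $\psi=\mathbf 1_\Omega$ suffices. Assumption (A1) holds with a unit mass at the root. Assumption (A2) holds with $T=\ell+2$ and $\Lambda=T\log8$: the kernel $S$ jumps to the root when off the hidden branch, and otherwise follows that branch into $A$. Without access to $S$, calls at fewer than $2^{\ell-1}$ leaves find the hidden one with probability less than $1/2$. ∎

## S3 Few slow modes imply few metastable states

**Proposition S7.** *Let $\bar P$ be the kernel of the unstopped chain, with invariant probability $\pi$. Suppose that $\bar P^s(z,\cdot)\le M\pi$ for all $z$, and that $\bar P^s$ has at most $k$ singular values above $1/2$ on $L^2(\pi)$. Put $i=\lceil\log_2(2\sqrt M)\rceil$. Then (A1) holds with $K=2ik$ for every $T\ge(i+1)s$.*

*Proof.* Write the adjoint of $\bar P^s$ as $F_1+F_2$, where $F_1$ has rank at most $k$ and $\|F_2\|\le1/2$. The operator

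$$(F_1+F_2)^i-F_2^i=\sum_{l=0}^{i-1}F_2^{\,l}F_1(F_1+F_2)^{i-1-l}$$

has a range $\mathcal V$ of dimension at most $ik$.

The density of $\bar P^s(z,\cdot)$ with respect to $\pi$ has $L^2$ norm at most $\sqrt M$. Hence the density of $\bar P^{(i+1)s}(z,\cdot)$ is $u_1+u_2$, where $u_1\in\mathcal V$ and $\|u_2\|_1\le2^{-i}\sqrt M\le1/2$. In particular $\|u_1\|_1\le3/2$.

Auerbach's lemma states that every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Let $(b_l)$ be such a basis of $\mathcal V\subset L^1(\pi)$. Then $|u_1|\le\frac32\sum_l|b_l|$, so we may take $\varphi=\frac32\sum_l|b_l|\,\pi$.

Stopping the chain only lowers the probability of subsets of $\Omega$. By the Markov property, the bound persists at all later times. ∎
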